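# Topological Recovery Before Estimation: The Sample Complexity of Homotopy Classes in Manifold-Valued Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many noisy observations are needed to identify how a manifold-valued regression function winds around its target. An $L$-Lipschitz function of $p$ covariates cannot be estimated consistently from $o(L^p)$ observations. We show that, under a known random design, its topological class can sometimes be recovered exactly from polynomially fewer, and that the fundamental group $\Gamma$ of the target decides when. On any domain with positive first Betti number, the induced map on fundamental groups has sample complexity of order $L^{(p+2)/2}$ if $\Gamma$ is free abelian and $p\ge3$. In every other case with $\Gamma\ne1$ it is $L^{p+o(1)}$. Prescribing boundary values produces an infinite hierarchy. If $\Gamma$ is torsion-free nilpotent of class $c$ and $p\ge 2c+2$, the sample complexity has order $L^{p-(p-2)/(2c)}$, and groups that are not torsion-free nilpotent allow no polynomial saving. For aspherical targets we find the exponent in all dimensions. The upper bounds use statistics built from at most $c$ pairs of nearby observations. The lower bounds use random fields of loops that lie in different homotopy classes but have the same law at any $2c-1$ points. We also obtain the exponents under a Dirichlet energy bound for targets such as $SO(3)$ and, without noise, for circles and tori.

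## 1 Introduction

A functional can sometimes be estimated from a sample too small to reveal the underlying object. The entropy of a discrete distribution is a standard example (Valiant and Valiant, 2011), in which the information comes from coincidences between observations. This paper shows that the homotopy class of a regression function behaves in the same way. Recovery can even be exact, and the order of the coincidences it requires is an algebraic invariant of the target.

Directions, torsion angles and rotations take values in compact manifolds $M$ with non-trivial fundamental group $\Gamma$. Chen (2026) introduced harmonic map regression for such responses and proved that, with one periodic covariate, it selects the correct homotopy class with probability tending to one. That paper calls the phenomenon *topological recovery*. Its sample size threshold grows as the cube of the Dirichlet energy, it has no lower bound for this problem, and it leaves the case of several covariates open.

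The closest result in higher dimensions is due to Ferry, Mischaikow and Nanda (2014), who build on Niyogi, Smale and Weinberger (2008). They reconstruct an $L$-Lipschitz map up to homotopy from a sample that is dense at scale $1/L$, which takes order $L^p\log L$ observations. In both approaches the class is read from an approximation of the map. We ask what happens when $n\ll L^p$. Almost every cell of side $1/L$ is then empty, no chain of neighbouring observations runs around the domain, and no approximation of the map is available.

Let $c$ be the nilpotency class of $\Gamma$ if $\Gamma$ is torsion-free nilpotent, and put $c=\infty$ otherwise. Our results fall into four groups.

*Free classes.* If $c=1$ and $p\ge3$, the sample complexity has order $L^{(p+2)/2}$. Otherwise it is $L^{p+o(1)}$ (Theorem 4.3). This covers every closed target with $\Gamma\neq1$ and every dimension. With four covariates, for example, a flat torus needs order $L^3$ observations and a flat Klein bottle needs $L^{4+o(1)}$.

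*Prescribed boundary values.* A polynomial saving occurs in some dimension if and only if $c<\infty$. For $p\ge2c+2$ the sample complexity has order $L^{p-(p-2)/(2c)}$ (Theorem 4.4).

*Hidden loops.* Every commutator of weight $j$ has a finitely dependent random representative whose values at any $2j-1$ points are distributed like those of a null-homotopic one. Elements of finite order can be hidden from any fixed number of points (Theorem 5.1).

*Dirichlet energy.* Under an energy bound $B$, the sample complexity is $B^{p+o(1)}$ when $c=\infty$. For noiseless data and $c=1$ it has order $B^{(p+1)/2}$ (Theorem 6.1).

Several ingredients have precedents. Our estimator is an inverse-probability-weighted, discrete form of the iterated integrals of K.-T. Chen (1977). Averaging products over random paths with small overlap comes from Benjamini, Pemantle and Peres (1998). Abbe et al. (2018) used it for group synchronization on fully observed grids, where dimension three is also a threshold. Theorem 5.1 is a geometric form of bounded indistinguishability, or secret sharing (Bogdanov et al., 2016), and it uses commutators as conjunctions in the manner of Barrington (1989). The additional difficulty here is that the random shares must be refreshed continuously in space without revealing the class. Chandgotia and Thorat (2026) study related constraints that height functions place on finitely dependent processes. We also use the shifted grids of dimension theory and the polynomial reproduction property of B-splines.

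Section 2 fixes notation and Section 3 defines the model and estimators. Section 4 states the minimax results, Section 5 the obstructions behind them, and Section 6 the results for the Dirichlet energy. Section 7 lists what remains open. The longer proofs are in the Supplementary Material.

## 2 Geometric and algebraic preliminaries

Throughout, $M$ is a closed connected Riemannian manifold with base point $o$, and $\Gamma=\pi_1(M,o)\ne1$. We write $\operatorname{inj}(M)$ for its injectivity radius and
$$\rho_M=\min\{\operatorname{inj}(M)/2,\ \pi/(2\sqrt{\kappa_+})\},$$
where $\kappa_+$ is the positive part of the largest sectional curvature. The constants in $C$, $\lesssim$ and $\asymp$ do not depend on the sample size, the regularity bounds $L$ and $B$, or the resolution $K$.

### 2.1 Broken geodesics

A bar denotes reversal of a path and a dot denotes concatenation. Choose measurably a shortest path $w_y$ from $o$ to each $y\in M$. If $d_M(y,y')<\operatorname{inj}(M)$, let $[y,y']$ be the minimizing geodesic and let $h(y,y')\in\Gamma$ be the class of $w_y\cdot[y,y']\cdot\bar w_{y'}$. These loops have bounded length, so $h$ takes finitely many values.

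**Lemma 2.1 (Chain identity).** *Let a path $\beta$ in $M$ be cut at $z_0,\dots,z_N$ into arcs of length less than $\operatorname{inj}(M)-2r_0$, and let $d_M(y_k,z_k)\le r_0$. Then $h(y_0,y_1)\cdots h(y_{N-1},y_N)$ is the class of*
$$w_{y_0}\cdot[y_0,z_0]\cdot\beta\cdot[z_N,y_N]\cdot\bar w_{y_N}.$$

*Proof.* The path from $y_k$ through the $k$-th arc to $y_{k+1}$ is shorter than $\operatorname{inj}(M)$. It stays in a contractible ball about $y_k$, so it is homotopic to $[y_k,y_{k+1}]$. The product telescopes. ∎

### 2.2 Nilpotent groups

Write $[g,a]=gag^{-1}a^{-1}$. A *commutator of weight $j$* is an element $[\dots[[a_1,a_2],a_3],\dots,a_j]$. The group is nilpotent of class $c$ if $c$ is the largest weight of a non-trivial commutator. Commutators of weight $c$ are then central. We set $c=\infty$ if $\Gamma$ has torsion or is not nilpotent.

Thus $c=1$ means $\Gamma\cong\mathbb Z^k$, as for circles and tori. The Heisenberg nilmanifold has $c=2$. The rotation group $SO(3)$, the projective plane, the Klein bottle and hyperbolic surfaces have $c=\infty$. Every finite value occurs for an aspherical $M$, that is, one with contractible universal cover.

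Suppose $c<\infty$. Let $I$ be the augmentation ideal of the group algebra $\mathbb R\Gamma$, and put a Euclidean norm on the finite-dimensional algebra $\mathcal A=\mathbb R\Gamma/I^{c+1}$. By the theorem of Jennings (1955), the natural map $\Gamma\to\mathcal A$ is injective. Its image lies in the image of $\mathbb Z\Gamma$, a finitely generated group of rational points. Distinct elements of $\Gamma$ are therefore uniformly separated in $\mathcal A$.

## 3 The topological recovery model

### 3.1 Assumptions

We observe $n$ independent copies of $(X,Y)\in\mathcal X\times M$.

**(A1)** *Domain.* $\mathcal X\subset\mathbb R^D$ is a compact connected smooth $p$-manifold, possibly with boundary or corners, whose first Betti number is positive.

**(A2)** *Design density.* $X$ has a known density $f$ with $0<c_f\le f\le C_f<\infty$.

**(A3)** *Concentration.* For a fixed $r_0\in(0,\rho_M)$, the law of $Y$ given $X=x$ has Fréchet mean $m(x)$ and is supported in $B_M(m(x),r_0)$. It is otherwise unknown.

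**(A4)** *Regularity.* The map $m$ is $L$-Lipschitz.

The basic domain is the flat cylinder $\mathcal C=(\mathbb R/\mathbb Z)\times[0,1]^{p-1}$, with coordinates $(u,t)$. We consider two problems, which extend the loops and the paths with fixed endpoints of Chen (2026, Section 6).

In the *free problem*, $[m]$ is the induced homomorphism $\pi_1(\mathcal X)\to\Gamma$ up to conjugation. This is the full homotopy class of $m$ if $\mathcal X$ has the homotopy type of a graph, as $\mathcal C$ does, or if $M$ is aspherical.

In the *pinned problem*, $\mathcal X=\mathcal C$ and $m(0,t)=o$ for all $t$. Here $[m]\in\Gamma$ is the common class of the based loops $m(\cdot,t)$.

The sample complexities $n_{\rm free}(L)$ and $n_{\rm pin}(L)$ are the least $n$ for which some randomized estimator equals $[m]$ with probability at least $3/4$ under every admissible law. Asymptotic statements refer to $L\to\infty$.

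### 3.2 Estimators

Partition $\mathcal C$ into cubes $Q$ of side $1/K$, where $K=\lceil 3\sqrt p\,L/(\operatorname{inj}(M)-2r_0)\rceil$. Take a Poisson$(n/2)$ number of observations and retain each with probability $c_f/f(X_i)$. We ignore the exponentially unlikely event that more than $n$ are requested. The indicators $\xi_Q$ that $Q$ contains a retained observation are independent, with mean
$$\vartheta=1-\exp(-c_fnK^{-p}/2)\asymp\min(1,nK^{-p}).$$
In each occupied cube, select one retained observation $(X_Q,Y_Q)$ at random.

For the free problem with $\Gamma=\mathbb Z^k$, let $Q^+$ be the next cube after $Q$ in the $u$ direction and define
$$\hat\Theta_{\rm free}=K^{1-p}\sum_Q\frac{\xi_Q\xi_{Q^+}}{\vartheta^2}\,h(Y_Q,Y_{Q^+})\in\mathbb R^k.\tag{1}$$

For the pinned problem with $c<\infty$, cut $\mathcal C$ open along $u=0$ and join independent uniform points of the faces $u=0$ and $u=1$ by a segment. Let $Q_k$ be the cube that contains its point with $u=(k-\frac12)/K$, for $1\le k\le K$. Consecutive cubes of this random *chain* touch. Put $Y_{Q_0}=Y_{Q_{K+1}}=o$. For $A\subset\{0,\dots,K\}$, let $S(A)$ be the set of cubes $Q_j$, $1\le j\le K$, with $j\in A$ or $j-1\in A$. Define
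$$\hat\Theta_{\rm pin}=\mathbb E_{\rm chain}\sum_{|A|\le c}\ \prod_{Q\in S(A)}\frac{\xi_Q}{\vartheta}\ \prod_{k\in A}\bigl(h(Y_{Q_k},Y_{Q_{k+1}})-1\bigr)\in\mathcal A,\tag{2}$$
where the last product is taken in increasing order of $k$. Each term uses at most $2c$ observations. In both problems the estimate of $[m]$ is the element of $\Gamma$ nearest to $\hat\Theta$.

## 4 Risk bounds and minimax optimality

### 4.1 Risk bounds

Lemma 2.1 holds for every realization of the noise. The estimators therefore have no bias, and their only error comes from the empty cubes.

**Proposition 4.1 (Variance).** *Assume (A1)–(A4) with $\mathcal X=\mathcal C$. Both estimators are unbiased for $[m]$. If $c=1$, then*
$$\mathbb E\|\hat\Theta_{\rm free}-[m]\|^2\lesssim K^{2-p}\vartheta^{-2}.$$
*If $p>2c$, then*
$$\mathbb E\|\hat\Theta_{\rm pin}-[m]\|^2\lesssim K^{2c-p}\vartheta^{-2}+K^{2-p}\vartheta^{-2c}.$$

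*Proof.* See Appendix A.1. ∎

These bounds can tend to zero while $\vartheta\to0$. In that regime the regression function itself is out of reach.

**Proposition 4.2 (The map is not estimable).** *In either problem, if $n=o(L^p)$, then*
$$\inf_{\hat m}\sup\mathbb E\int_{\mathcal X} d_M^2(\hat m,m)\gtrsim1,$$
*even when the supremum is restricted to null-homotopic $m$.*

*Proof.* See Appendix B.8. ∎

### 4.2 Free classes

**Theorem 4.3 (Dichotomy for free classes).** *Assume (A1)–(A4).*

*(a) If $\Gamma$ is free abelian and $p\ge3$, then $n_{\rm free}(L)\asymp L^{(p+2)/2}$.*

*(b) In all other cases, $n_{\rm free}(L)=L^{p+o(1)}$.*

*Proof.* See Appendix A.2. ∎

The exponent in (a) has a simple interpretation. There are about $n^2L^{-p}$ pairs of observations at distance of order $1/L$. One additional turn changes the mean increment of such a pair by order $1/L$, so $L^2$ pairs are needed to see it.

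### 4.3 Prescribed boundary values

For finite $c$ define
$$\kappa(p,c)=\begin{cases}p,&p\le2c,\\[2pt] p-\frac12,&p=2c+1,\\[2pt] p-\frac{p-2}{2c},&p\ge2c+2.\end{cases}$$

**Theorem 4.4 (Nilpotent hierarchy).** *Assume (A1)–(A4).*

*(a) If $c=\infty$, then $n_{\rm pin}(L)=L^{p+o(1)}$ for every $p$.*

*(b) If $c<\infty$ and $p\ge2c+2$, or if $c=1$ and $p=3$, then*
$$n_{\rm pin}(L)\asymp L^{\,p-(p-2)/(2c)}.$$

*(c) If $c<\infty$, then $n_{\rm pin}(L)\le L^{\kappa(p,c)+o(1)}$ for every $p$. Equality holds if $M$ is aspherical or $p\le2$.*

*Proof.* See Appendix A.2. ∎

**Example 4.5.** The exponents of $L$ for three kinds of target are as follows.

| Target and problem | $p=2$ | $p=3$ | $p=4$ | $p=5$ | $p\ge6$ |
|---|---|---|---|---|---|
| Circle or torus, either problem | 2 | 5/2 | 3 | 7/2 | $(p+2)/2$ |
| Heisenberg nilmanifold, pinned | 2 | 3 | 4 | 9/2 | $(3p+2)/4$ |
| Heisenberg nilmanifold, free | 2 | 3 | 4 | 5 | $p$ |
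| $SO(3)$, either problem | 2 | 3 | 4 | 5 | $p$ |

## 5 Obstructions to recovery

When $n\le L^{p-\varepsilon}$, the design breaks into clusters of bounded size at scale $1/L$. If the prior on $m$ has dependence range of order $1/L$, different clusters give independent responses. The question is then what a few values of a random map can reveal about its class.

### 5.1 Hidden loops

A *loop field of class $\gamma\in\Gamma$* is a random map $F:[0,1]\times\mathbb R^D\to M$ with the following properties.

- Each $F(\cdot,x)$ is a loop at $o$ in the class $\gamma$.
- Its Lipschitz constant has a deterministic bound.
- It has finite range: its restrictions to two sets of indices $x$ are independent whenever the distance between the sets exceeds a fixed constant.

Call $\gamma$ *$q$-hidden* if there are loop fields $F_0$ and $F_1$, of classes $1$ and $\gamma$, whose values at any $q$ points of $[0,1]\times\mathbb R^D$ have the same joint law.

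**Theorem 5.1 (Hidden loops).**

*(a) Every element of $\Gamma$ is $1$-hidden.*

*(b) If $g$ is $q$-hidden, then $[g,a]$ is $(q+2)$-hidden for every $a\in\Gamma$. Hence every commutator of weight $j$ is $(2j-1)$-hidden.*

*(c) Every element of finite order is $q$-hidden for all $q$.*

*Proof.* See Appendix B.2. ∎

### 5.2 Statistical consequences

**Proposition 5.2 (Four lower bounds).** *Let $n_*$ denote either $n_{\rm free}$ or $n_{\rm pin}$.*

*(a) If $c=\infty$, then $n_*(L)\ge L^{p-o(1)}$.*

*(b) If $c<\infty$, then $n_*(L)\gtrsim L^{p-(p-2)/(2c)}$ for $p\ge3$, and $n_*(L)\ge L^{p-o(1)}$ for $p\le2$.*

*(c) If $2\le c<\infty$, then $n_{\rm free}(L)\ge L^{p-o(1)}$.*

*(d) If $c<\infty$ and $M$ is aspherical, then $n_{\rm pin}(L)\ge L^{p-(p-2c)_+/2-o(1)}$.*

*Proof.* See Appendices B.4–B.7. ∎

Part (a) places a hidden loop in a thin wall. Part (b) spreads one over the whole domain, so that even clusters of $2c$ points carry little information. Part (c) uses two elements that are conjugate by a fractional power of a loop but are not conjugate in $\Gamma$. Without boundary values, such a fractional displacement cannot be seen locally. Part (d) uses $c-1$ long motions to amplify a displacement of size $L^{1-c}$ into a change of class.

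## 6 Recovery under a Dirichlet energy bound

Consider the free problem on $\mathcal C$. Replace (A4) by the requirement that $m$ be Lipschitz, with an arbitrary constant, and satisfy $\operatorname{Dir}(m)=\frac12\int|dm|^2\le B$. Let $n_{\rm Dir}(B)$ be the resulting sample complexity, and let $n^0_{\rm Dir}(B)$ be its value for noiseless data $Y=m(X)$.

**Theorem 6.1 (Dirichlet energy).** *As $B\to\infty$, the following hold.*

*(a) For every target, $n^0_{\rm Dir}(B)\le n_{\rm Dir}(B)\lesssim B^p\log B$.*

*(b) If $c=\infty$ or $p=1$, both sample complexities equal $B^{p+o(1)}$.*

*(c) If $c<\infty$, then $n^0_{\rm Dir}(B)\gtrsim B^{p-(p-1)/(2c)}$. For $c=1$ this is attained, so $n^0_{\rm Dir}(B)\asymp B^{(p+1)/2}$.*

*Proof.* See Appendix C. ∎

For one covariate the optimal exponent of the energy is thus one, compared with the cubic threshold of Chen (2026, Theorem 6.7). The order of the two tasks is also reversed. By the Poincaré inequality, noiseless data determine $m$ in $L^2$ once $n\gg B^{p/2}$, which is before they determine its class.

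## 7 Discussion

The exponent of topological recovery is governed by torsion and by the lower central series of the fundamental group. Curvature affects none of the exponents found here. For free classes of Lipschitz maps, the classification is complete.

Several questions remain. First, in the pinned problem our exponents do not match when $M$ is not aspherical, $2\le c<\infty$ and $3\le p\le2c+1$. Second, the estimators use the design density, and we do not know whether a polynomial saving survives when it is unknown and irregular. Third, under the Dirichlet bound with $p\ge2$ and $c<\infty$, we have determined the exponent only for noiseless data and abelian groups. Finally, it is natural to ask whether Whitehead products play the role of commutators for the higher homotopy groups.

# Supplementary Material

## A Proofs for Section 4 (Upper bounds)

### A.1 Proof of Proposition 4.1

Give each empty cube an independent unobserved pair $(X_Q,Y_Q)$, with $X_Q$ uniform in $Q$ and $Y_Q$ drawn from the model. The completed array is independent of $(\xi_Q)$, and we condition on it. By the choice of $K$, a segment between points of touching cubes has an image shorter than $\operatorname{inj}(M)-2r_0$, so Lemma 2.1 applies.

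*Free problem.* Along each of the $K^{p-1}$ rows, the values $h(Y_Q,Y_{Q^+})$ sum to $[m]$. Hence (1) is unbiased. Each of its $K^p$ terms has variance $O(\vartheta^{-2})$ and is correlated with at most two others. This gives the bound.

*Pinned problem.* For every chain, $[m]=\prod_{k=0}^Kh(Y_{Q_k},Y_{Q_{k+1}})$. Write each factor as $1+(h-1)$ and expand. Products of more than $c$ factors $h-1$ vanish in $\mathcal A$. The weights $W_A=\prod_{Q\in S(A)}\xi_Q/\vartheta$ have mean one, so (2) is unbiased.

For the variance, take two independent chains and let $Z$ be the number of cubes they share. For index sets $A$ and $A'$ on the two chains,
$$\operatorname{Cov}(W_A,W_{A'})=\vartheta^{-r}-1,\qquad r=|S(A)\cap S(A')|.$$
Suppose $r\ge1$ and put $i=\lceil r/2\rceil\le c$. Each of $A,A'$ contains at least $i$ of the at most $2Z$ indices adjacent to shared cubes. There are $O(Z^iK^{c-i})$ such sets on each chain. The products in $\mathcal A$ are uniformly bounded, so
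$$\mathbb E\|\hat\Theta_{\rm pin}-[m]\|^2\lesssim\mathbb E[Z^{2c}]\sum_{i=1}^cK^{2(c-i)}\vartheta^{-2i}.\tag{A.1}$$

Let $\Delta(u)\in\mathbb R^{p-1}$ be the difference between the two segments. It is affine in $u$, with slope $\Delta'$. The pair $(\Delta(0),\Delta(1))$ has density at most one. So does $(\Delta(u),\Delta')$ for each fixed $u$, since the change of variables has determinant one.

A shared cube in layer $k$ forces $|\Delta((k-\frac12)/K)|_\infty\le1/K$. If $Z\ge z\ge2$, two shared layers are at least $z-1$ apart, so $|\Delta'|_\infty\le2/(z-1)$. In all cases $|\Delta'|_\infty\le2$. Summing over the layers gives
$$\mathbb E[Z\mathbf 1_{Z\ge z}]\lesssim K\cdot K^{1-p}z^{1-p}\qquad(z\ge1).$$
Since $p>2c$,
$$\mathbb E Z^{2c}\lesssim\sum_{z\ge1}z^{2c-2}\,\mathbb E[Z\mathbf 1_{Z\ge z}]\lesssim K^{2-p}\sum_{z\ge1}z^{2c-1-p}\lesssim K^{2-p}.$$
The summands in (A.1) form a geometric progression, so the largest has $i=1$ or $i=c$. ∎

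### A.2 Proofs of Theorems 4.3 and 4.4

All the lower bounds are contained in Proposition 5.2. We prove the upper bounds.

*The bound $CL^p\log L$.* Fix loops generating $\pi_1(\mathcal X)$. Subdivide them at $O(L)$ points with spacing at most $\delta/L$, where $\delta$ is a small constant. With $CL^p\log L$ observations, a union bound shows that with probability at least $3/4$ every subdivision point has a design point within $\delta/L$. Use the same observation at the base point of all the loops. Lemma 2.1 then gives the images of the generators up to one common conjugation. In the pinned problem, use the known value $o$ at the base point, and no conjugation arises.

*Polynomial savings on $\mathcal C$.* By separation and Chebyshev's inequality, rounding succeeds with any prescribed probability once the bounds of Proposition 4.1 are small. For (1) with $p\ge3$, it suffices that $\vartheta\ge CK^{-(p-2)/2}$. For (2) with $p>2c$, it suffices that
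$$\vartheta\ge C\max\{K^{-(p-2c)/2},\,K^{-(p-2)/(2c)}\}.$$
These conditions hold for $n$ of order $L^{(p+2)/2}$ and $L^{\kappa(p,c)}$, respectively.

*General domains in Theorem 4.3(a).* A homomorphism to $\mathbb Z^k$ is determined by its values on the squares of finitely many generators of $\pi_1(\mathcal X)$. As $p\ge3$, each square is freely homotopic to a smooth embedded loop in the interior. This loop preserves orientation, so its normal bundle is trivial and it has a neighbourhood diffeomorphic to $\mathcal C$. In these coordinates $m$ is $CL$-Lipschitz, and the design density is known and bounded below. Apply (1) on each neighbourhood and take a union bound. ∎

## B Proofs for Section 5 (Obstructions)

### B.1 Phase fields

Fix an integer $J$. For $1\le j\le J$, let $\mathcal G_j$ be the grid of unit cubes with vertices in $\mathbb Z^D+(j/J)(1,\dots,1)$. Put $\phi_Q(x)=\min\{1,3J\operatorname{dist}_\infty(x,Q^c)\}$. A *phase field* is
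$$V(x)=\sum_{j=1}^J\sum_{Q\in\mathcal G_j}\phi_Q(x)U_Q,$$
where the $U_Q$ are independent and uniform on $[-\frac12,\frac12)$. It is uniformly Lipschitz, has finite range, satisfies $|V|\le J/2$, and has the same law as $-V$.

A grid is *good* for a finite set if each point of the set has $\phi_Q=1$ for the cube of that grid containing it. Each coordinate of each point spoils at most one grid. Hence $R$ points have at least $J-DR$ good grids. Shifting all the variables of one good grid by $a$ modulo one preserves their law. Thus, if $J>DR$, then for any $R$ points and any real $a$,
$$(V(x_i)+a)_{i\le R}\overset{d}{=}(V(x_i))_{i\le R}\pmod 1.\tag{B.1}$$
We always take $J$ large enough for the number of points considered.

Fix Lipschitz functions $\chi,\sigma:[0,1]\to[0,1]$ with
$$\chi(0)=\chi(1)=0,\quad\chi=1\text{ on }[\tfrac14,\tfrac34],\qquad\sigma=0\text{ on }[0,\tfrac13],\quad\sigma=1\text{ on }[\tfrac23,1].$$

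### B.2 Proof of Theorem 5.1

*Part (a).* Let $\alpha:\mathbb R/\mathbb Z\to M$ be a Lipschitz loop at $o$ representing $a$, and let $V_A$ be a phase field. For $s\in\{0,1\}$,
$$A_s(v,x)=\alpha\bigl(\chi(v)V_A(x)+s\sigma(v)\bigr)$$
is a loop field of class $a^s$. If $\sigma(v)\in\{0,1\}$, the two values coincide. Otherwise $\chi(v)=1$, and they have the same law by (B.1).

*Part (b).* Let $G_0,G_1$ be loop fields of classes $1,g$ with the same $q$-point laws. Take $A_0,A_1$ from part (a), and put $W=2V$ for a further phase field $V$. Choose $G_0,G_1,V_A,V$ independently.

For $i,k\in\{0,1\}$ form the *block* $E_{i,k}=G_i\cdot A_k\cdot\bar G_i$, giving each factor a third of the parameter interval. Its class is $g^ia^kg^{-i}$.

Define a contraction $E_{i,0}^\lambda$ from $E^1_{i,0}=E_{i,0}$ to the constant loop $E^0_{i,0}$ as follows. For $\lambda\ge\frac12$, replace $V_A$ by $(2\lambda-1)V_A$. For $\lambda<\frac12$, follow $G_i$ up to parameter $2\lambda$, pause during the middle third, and return. This contraction is jointly Lipschitz. Write also $E^1_{i,1}=E_{i,1}$.

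Let $\lambda:\mathbb R\to[0,1]$ be Lipschitz, equal to one on $[-J,J]$ and to zero outside $[-J-1,J+1]$. For $v\in\mathbb R$ put $j=\lfloor v-W(x)\rfloor$ and
$$F_s(v,x)=E^{\lambda(j+W(x))}_{(j+s)\bmod2,\ \mathbf 1_{j=0}}\bigl(v-W(x)-j,\ x\bigr).$$
This is a randomly translated row of blocks in which $G_0$ and $G_1$ alternate, and only block $0$ carries $a$. Since $|W|\le J$, block $0$ is never contracted, so the formula is well defined.

The blocks meet at $o$, so $F_s$ is uniformly Lipschitz. It equals $o$ for $|v|\ge J+2$, and all blocks other than block $0$ are null-homotopic. After rescaling $[-J-2,J+2]$ to $[0,1]$, $F_s$ is a loop field of class $g^sag^{-s}$.

Fix $q+2$ points $(v_l,x_l)$ and condition on $W$. Call a point an *$A$-point* if it lies in the middle third of a block with $\lambda\ge\frac12$, and a *$G$-point* otherwise. The value at an $A$-point is a function of $V_A$ that does not depend on $s$. The value at a $G$-point is a single value of $G_0$ or $G_1$. The type of each point depends only on $W(x_l)$ modulo one. There are two cases.

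1. *There are at most $q$ $G$-points.* Changing $s$ exchanges $G_0$ and $G_1$. These fields are independent and have the same $q$-point laws, so the conditional law of the $q+2$ values does not change.

2. *There is at most one $A$-point.* By part (a), we may replace $A_1$ by $A_0$ without changing the conditional law. Block $0$ is then no longer special. The conditional law depends on $(W,s)$ only through $(W(x_l)-s)_l$ modulo two, and so does the event that we are in this case. By (B.1) with shift $\frac12$, the law of this vector does not depend on $s$.

Each case contributes the same measure for $s=0$ and $s=1$. Hence $F_0$ and $F_1$ have the same $(q+2)$-point laws. Appending a fixed loop of class $a^{-1}$ gives the classes $1$ and $[g,a]$.

*Part (c).* Let $g$ have order $e$ and let $\alpha$ be a Lipschitz loop representing it. Its lift $\tilde\alpha:\mathbb R\to\tilde M$ to the universal cover, starting at $\tilde o$, satisfies $\tilde\alpha(v+1)=g\tilde\alpha(v)$ and has period $e$. A Lipschitz null-homotopy of this closed curve gives paths from $\tilde o$ to $\tilde\alpha(v)$ that are $e$-periodic in $v$. Let $P_v$ be their projections to $M$.

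Take a phase field $V$ on $\mathbb R\times\mathbb R^D$, put $W=eV$, and define
$$F_s(\cdot,x)=P_{W(0,x)}\cdot\bigl(\alpha(W(\tau,x))\bigr)_{0\le\tau\le2}\cdot\bar P_{W(2,x)-s}.$$
The lift of this loop ends at $g^s\tilde o$, so $F_s$ is a loop field of class $g^s$.

Any $q$ values of $F_s$ involve $W$ at only $q$ points. Choose a good grid for those points. In its cubes that meet $\{\tau=2\}$, shift $U_Q$ by $-1/e$ modulo one. These cubes do not meet $\{\tau=0\}$. At each of the $q$ points $W$ changes by an integer, which is zero when $\tau=0$ and is $-1$ modulo $e$ when $\tau=2$. This measure-preserving change turns the values of $F_0$ into those of $F_1$. ∎

### B.3 Reduction to clusters

By (A1) there is a smooth map $u:\mathcal X\to\mathbb R/\mathbb Z$ that has degree one on some loop $\beta_0$. On $\mathcal C$ we take the first coordinate. All our priors have the form
$$m(x)=\Phi(u(x),Kx)\tag{B.2}$$
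for a random map $\Phi:(\mathbb R/\mathbb Z)\times\mathbb R^D\to M$. As $\mathbb R^D$ is contractible, $m\circ\beta_0$ is freely homotopic to $\Phi(\cdot,0)$. If $\mathcal X=\mathcal C$ and $\Phi(0,\cdot)=o$, then $m$ is pinned and $[m]$ is the based class of that loop. When $\Phi$ has a bounded Lipschitz constant, we take $K$ to be a small multiple of $L$, so that (A4) holds.

Let $Y=\exp_{m(X)}\varepsilon$, where $\varepsilon$ has a radial density, supported in the ball of radius $r_0/2$, with a smooth square root. A measure supported in a ball of radius less than $\rho_M$ has a unique Fréchet mean, which is the only critical point of its Fréchet function in that ball (Afsari, 2011, Theorem 2.1). By symmetry, (A3) holds.

Write $\rho(y,\cdot)$ for the response density at mean $y$. Both $\rho$ and $\sqrt\rho$ are smooth on $M\times M$. We use the squared Hellinger distance $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. It is jointly convex, subadditive on products, and at most the $L^1$ distance. Smoothness of $\sqrt\rho$ therefore gives the following.

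> **Coupling bound.** If two random vectors of $r$ means can be coupled within distance $\delta$ in each coordinate, their response laws satisfy $H^2\le Cr\delta^2$.

Suppose two priors $m_0,m_1$ have dependence range at most $C_0/K$. A *cluster* is a finite subset of $\mathcal X$ that is connected by steps of Euclidean length at most $C_0/K$. Put $\theta=nK^{-p}$.

**Lemma B.1 (Cluster bound).** *Suppose both priors equal $o$ outside a fixed set of volume $w$. Suppose also that, on every cluster of $r\le R$ points, their response laws satisfy $H^2\le\epsilon_r^2$. Then the marginal laws $P_0,P_1$ of the sample satisfy*
$$H^2(P_0,P_1)\le C_R\,wK^p\Bigl(\sum_{r\le R}\theta^r\epsilon_r^2+\theta^{R+1}\Bigr).$$

*Proof.* Condition on the design and discard the points outside the fixed set. The responses on distinct maximal clusters are independent under each prior, so $H^2$ is at most the sum of their contributions. A maximal cluster with more than $R$ points contributes at most two, and it contains a cluster of exactly $R+1$ points. The expected number of $r$-point clusters is at most $C_r\,nw\,(nK^{-p})^{r-1}=C_r\,wK^p\theta^r$. Average over the design. ∎

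The lemma holds for noiseless responses too. If the two priors have different classes, an estimator with error at most $1/4$ forces total variation distance at least $1/2$, and hence $H^2\ge1/4$. It therefore suffices to make the bound small. Outside Appendix C we take $w=\operatorname{vol}(\mathcal X)$.

### B.4 Proof of Proposition 5.2(a)

For every $q$, Theorem 5.1 provides a $q$-hidden element $\gamma\ne1$, with loop fields $F_0,F_1$. Define
$$m_s(x)=\begin{cases}F_s(Ku(x),Kx),&u(x)\in[0,1/K],\\ o,&\text{otherwise.}\end{cases}\tag{B.3}$$
These maps are $CK$-Lipschitz, and their classes $1$ and $\gamma$ are not conjugate. Lemma B.1 with $R=q$ and all $\epsilon_r=0$ gives $H^2\lesssim K^p\theta^{q+1}$. Thus $n_*(L)\gtrsim L^{p-p/(q+1)}$ for every $q$. ∎

### B.5 Proof of Proposition 5.2(b)

Let $\gamma\neq1$ be a commutator of weight $c$, and take independent loop fields $F_0,F_1$ that hide it from $2c-1$ points. Extend $F=F_1\cdot\bar F_0$ periodically in its first argument. Its reversal is $F_0\cdot\bar F_1$, so $F(v,x)$ and $F(-v,x)$ have the same $(2c-1)$-point laws. With an independent phase field $V$, use (B.2) with
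$$\Phi_\pm(u,x)=F\bigl(\chi(u)V(x)\pm\sigma(u),\ x\bigr).$$
The classes are $\gamma$ and $\gamma^{-1}$. They are distinct and central, hence not conjugate.

Consider a cluster $x_1,\dots,x_r$ with $r\le R$, and write $u_i=u(x_i)$ and $V_i=V(Kx_i)$. If no $u_i$ lies in $(\frac13,\frac23)$, the two maps agree on the cluster. Otherwise, for large $K$, all $\chi(u_i)=1$. Put $\delta_i=\sigma(u_i)-\sigma(u_1)=O(1/K)$. By (B.1),
$$(m_\pm(x_i))_i\overset d=\bigl(F(V_i\pm\delta_i,Kx_i)\bigr)_i.$$
The coupling bound gives $\epsilon_r^2\lesssim K^{-2}$. If $r\le2c-1$, the symmetries of $F$ and then of $V$ give
$$\bigl(F(V_i+\delta_i,Kx_i)\bigr)_i\overset d=\bigl(F(-V_i-\delta_i,Kx_i)\bigr)_i\overset d=\bigl(F(V_i-\delta_i,Kx_i)\bigr)_i,$$
so $\epsilon_r=0$. For $\theta\le1$ we obtain
$$H^2\lesssim K^{p-2}\theta^{2c}+K^p\theta^{R+1}.$$
If $p\ge3$, fix $R$ large and take $\theta$ to be a small multiple of $K^{-(p-2)/(2c)}$. If $p\le2$, take $\theta=K^{-\varepsilon}$ and $R>p/\varepsilon$, with $\varepsilon>0$ arbitrarily small. ∎

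### B.6 Proof of Proposition 5.2(c)

*The two classes.* Since $\Gamma$ is nilpotent and not abelian, there are $a,b\in\Gamma$ and a central $z\ne1$ with $a^{-1}ba=bz$. Finitely generated nilpotent groups are residually finite (Robinson, 1996, 5.4.17). Let $k$ be the order of a finite quotient in which $z$ survives. In that quotient $a^k$ is trivial and $a^kz$ is not, so these two elements are not conjugate.

*The priors.* Because $b$ and $z$ commute, there is a smooth map $T:(\mathbb R/\mathbb Z)^2\to M$ with $T(0,0)=o$ whose coordinate loops represent $b$ and $z$. Because $a^{-k}ba^k=bz^k$, there is a Lipschitz homotopy $\Sigma:(\mathbb R/\mathbb Z)\times[0,1]\to M$ with
$$\Sigma(v,0)=T(v,0),\qquad\Sigma(v,1)=T(v,kv),\qquad[\Sigma(0,\cdot)]=a^k.$$
Take independent phase fields $V=V(x)$ and $V'=V'(x)$ on the same grids, with $J\ge DR+p+1$. Writing $\tau=2u-1$, set
$$\Phi_s(u,x)=\begin{cases}\Sigma(V+s/k,\ 2u),&0\le u\le\frac12,\\[2pt] T\bigl(V+s/k,\ (1-\sigma(\tau))kV+\chi(\tau)V'\bigr),&\frac12\le u\le1.\end{cases}$$
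The pieces agree at $u=\frac12$ and at $u=0\equiv1$, for any values of $V$ and $V'$. Deforming these values to $V=-s/k$ and $V'=0$ shows that the free class is that of $a^kz^s$.

*Comparison on a cluster.* Consider a cluster of at most $R$ points. Suppose first that none has $\tau\in(\frac13,\frac23)$. Each value then depends on $(V_i,s)$ only through $V_i+s/k$ modulo one, and the two laws agree by (B.1).

Otherwise, for large $K$, all the points lie in the second piece and have $\chi(\tau_i)=1$. Write $1-\sigma(\tau_i)=\mu+\delta_i$, where $\mu=1-\sigma(\tau_1)$ and $\delta_i=O(1/K)$. Select $p+1$ good grids and decompose $V_i=V_i^\circ+S_i$, where $S_i$ is their contribution. The values become
$$T\bigl(V_i^\circ+S_i+s/k,\ Z_i+k\delta_iS_i\bigr),\qquad Z_i=k(\mu+\delta_i)V_i^\circ+V_i'+k\mu S_i\bmod1.$$
The variables of the selected grids enter $Z_i$ only through $U'_Q+k\mu U_Q$ modulo one. These are uniform and independent of the $U_Q$. Hence $(V_i^\circ,Z_i)_i$ is independent of the selected $U_Q$, and we condition on it.

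The response density is the expectation of
$$\prod_i\rho\Bigl(T\bigl(V_i^\circ+S_i+s/k,\ Z_i+k\delta_iS_i\bigr),\,y_i\Bigr).$$
Expand it to degree $p$ in the small quantities $k\delta_iS_i$. The remainder is uniformly $O(K^{-p-1})$. The Taylor polynomial is a sum of terms, each a periodic function of $(S_i+s/k)_i$ times a monomial of degree at most $p$ in the $U_Q$.

Each monomial omits one of the $p+1$ selected grids. Shifting the variables of that grid by $-s/k$ modulo one shows that the expectation of the term does not depend on $s$. The two response densities thus differ by $O(K^{-p-1})$, and $\epsilon_r^2\lesssim K^{-p-1}$.

Lemma B.1 now gives $H^2\lesssim K^{-1}+K^p\theta^{R+1}$ for $\theta\le1$. Take $\theta=K^{-\varepsilon}$ and $R>p/\varepsilon$. ∎

### B.7 Proof of Proposition 5.2(d)

We use Malcev's theory in the following form (see Corwin and Greenleaf, 1990, Chapters 1 and 5). The group $\Gamma$ is a cocompact lattice in a simply connected nilpotent Lie group $G$ of class $c$. There are global coordinates in which $\Gamma$ is the integer lattice and Haar measure is Lebesgue measure. In them, each coordinate of a product is the sum of the corresponding coordinates plus a function of the earlier ones.

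Put $N=\Gamma\backslash G$. Since $M$ is aspherical, there is a smooth based map $\iota:N\to M$ inducing the identity on $\Gamma$.

Let $\omega$ be uniform on the half-open unit coordinate cube. Solving one coordinate at a time shows that every left translate of this cube is a fundamental domain for $\Gamma$. The uniform measure on $N$ is right invariant, so
$$\Gamma g\omega g'\text{ is uniform on }N\quad\text{for all }g,g'\in G.\tag{B.4}$$

*Two nearby paths.* Let $z=[\dots[a_1,a_2],\dots,a_c]\ne1$ and $E_i=\log a_i$. The Baker–Campbell–Hausdorff formula gives
$$[\dots[e^{t_1E_1},e^{t_2E_2}],\dots,e^{t_cE_c}]=\exp(t_1\cdots t_c\log z).$$
Take $t_1=sK^{1-c}$ and $t_2=\dots=t_c=K$. Let $P_s:[0,1]\to G$ start at the identity and trace this word during $[\frac13,\frac23]$. It follows each letter along its one-parameter subgroup for an equal time, and it is constant outside this interval. Then
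$$P_s(1)=z^s,\qquad|P_s^{-1}P_s'|\lesssim K,\qquad|P_1^{-1}P_1'-P_0^{-1}P_0'|\lesssim K^{1-c}.\tag{B.5}$$

*The priors.* Fix $R$ and $\eta>0$. Put $\Lambda=K^\eta$ and choose an integer $\ell\ge2c/\eta$. For each scale $0\le k<R^2$ and each cube $Q$ of each grid, take an independent copy $\zeta_{k,Q}$ of $\omega_1\cdots\omega_{c\ell}$, a product of independent copies of $\omega$. Set
$$\zeta(u,x)=\prod_{k=0}^{R^2-1}\prod_{j=1}^J\exp\Bigl(\chi(u)\sum_{Q\in\mathcal G_j}\phi_Q(\Lambda^kx)\log\zeta_{k,Q}\Bigr),$$
with coarser scales on the left. Use (B.2) with
$$\Phi_s(u,x)=\iota\bigl(\Gamma P_s(u)\zeta(u,x)\bigr).$$
The field $\zeta$ stays in a fixed compact set. The maps $m_s$ are pinned and have class $z^s$, dependence range $O(1/K)$ and Lipschitz constant $O(K^{1+\eta R^2})$.

*Choice of a scale.* Consider a cluster of at most $R$ points. If no $u_i$ lies in $(\frac13,\frac23)$, the two maps agree on it. Otherwise all $\chi(u_i)=1$ for large $K$. A single value is then the image of a uniform point of $N$, by (B.4), so $\epsilon_1=0$.

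There are fewer than $R^2$ pairs of points. Hence there is a scale $k$ at which none of the numbers $K\Lambda^k|x_i-x_{i'}|_\infty$ lies in $(\Lambda^{-1},1]$. Choose a good grid at this scale and condition on the variables of all other grids and scales. Points in different cubes of the chosen grid give conditionally independent responses. Points in the same cube are within distance $O(K^{-1}\Lambda^{-k-1})$.

Take the points $x_1,x_2,\dots$ in one cube, and let $\zeta_*=\omega_1\cdots\omega_{c\ell}$ be its variable. Their values in $N$ are $\Gamma P_s(u_i)b_i\,\zeta_*\,b_i'$, where $b_i$ and $b_i'$ are the bounded products of the earlier and the later factors. Put
$$g_s=P_s(u_1)b_1,\qquad v_{s,i}=\log\bigl(b_1^{-1}P_s(u_1)^{-1}P_s(u_i)b_i\bigr).$$
The earlier factors are $O(K\Lambda^k)$-Lipschitz in $x$, so $|v_{s,i}|\lesssim\Lambda^{-1}$. Since $|u_i-u_1|\lesssim1/K$, (B.5) and Gronwall's inequality give $|v_{1,i}-v_{0,i}|\lesssim K^{-c}$. The values can be written as
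$$(\Gamma g_s\zeta_*)\,\exp\bigl(\operatorname{Ad}(\zeta_*^{-1})v_{s,i}\bigr)\,b_i'.\tag{B.6}$$

*Removing the position.* Expand the response density of (B.6) to degree $\ell-1$ in the vectors $\operatorname{Ad}(\zeta_*^{-1})v_{s,i}$. The remainder is uniformly $O(\Lambda^{-\ell})=O(K^{-2c})$.

The operator $\operatorname{Ad}(\zeta_*^{-1})$ is a polynomial of degree at most $c-1$ in $\log\omega_1,\dots,\log\omega_{c\ell}$. Each term of the expansion is therefore a function of $\Gamma g_s\zeta_*$ times a monomial of degree less than $c\ell$. The monomial omits some $\omega_l$. Integrating over that variable first and using (B.4) shows that the expectation of the term is unchanged if $\Gamma g_s\zeta_*$ is replaced by an independent uniform point of $N$.

Making this replacement in every cube changes the response law by $O(K^{-2c})$ in $L^1$, and hence in $H^2$. After the replacement, $s$ enters only through the $v_{s,i}$, and the coupling bound gives $H^2\lesssim K^{-2c}$. By the triangle inequality and convexity, $\epsilon_r^2\lesssim K^{-2c}$ for $2\le r\le R$.

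*Conclusion.* For $\theta\le1$, Lemma B.1 yields
$$H^2\lesssim K^{p-2c}\theta^2+K^p\theta^{R+1}.$$
This tends to zero for $\theta=K^{-(p-2c)_+/2-\varepsilon}$ and $R>p/\varepsilon$. Take $\eta=\varepsilon/R^2$, so that (A4) holds with $K\asymp L^{1/(1+\varepsilon)}$, and let $\varepsilon\to0$. ∎

### B.8 Proof of Proposition 4.2

Use (B.2) with $\Phi(u,x)=\alpha(\chi(u)V(x))$, where $\alpha$ is a non-constant Lipschitz loop at $o$. The resulting map is null-homotopic. The set where $\chi(u(x))=1$ has positive volume.

For $x$ in this set, the probability that some design point lies within the dependence range of $x$ is $O(nK^{-p})=o(1)$. When none does, $m(x)$ is independent of the data and distributed as $\alpha(U)$ with $U$ uniform. Its conditional risk is then at least $\min_y\mathbb E\,d_M^2(y,\alpha(U))>0$. Integrate over $x$. ∎

## C Proofs for Section 6 (Dirichlet energy)

*Lower bounds.* The maps (B.3) are $CK$-Lipschitz and constant outside a slab of volume $w=1/K$. Their energy is $O(K)$, so we may take $K\asymp B$. Lemma B.1, for noiseless data, gives $H^2\lesssim K^{p-1}\theta^{q+1}$. Thus
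$$n^0_{\rm Dir}(B)\gtrsim B^{p-(p-1)/(q+1)}$$
whenever $\Gamma$ has a non-trivial $q$-hidden element. By Theorem 5.1 we may take $q=2c-1$ if $c<\infty$, and any $q$ if $c=\infty$.

*A segment inequality.* Use the completed array of Appendix A.1, now with $K=\lceil C_1B\rceil$ for a large constant $C_1$. Let $d_Q$ be the length of the image under $m$ of the segment from $X_Q$ to $X_{Q^+}$. For a convex set $U$ and a function $\varphi\ge0$,
$$\int_U\int_U\int_0^1\varphi\bigl((1-\tau)x+\tau x'\bigr)\,d\tau\,dx\,dx'\le2^p|U|\int_U\varphi.$$
This follows by changing variables in $x$ when $\tau\le\frac12$ and in $x'$ otherwise. Apply it with $U=Q\cup Q^+$ and $\varphi=|dm|^2$. Cauchy–Schwarz and summation over the cubes give
$$\sum_Q\mathbb E\,d_Q^2\lesssim K^{p-2}B.\tag{C.1}$$

*Upper bound for all targets.* Choose one of the $K^{p-1}$ rows uniformly at random. By (C.1) and Markov's inequality, it contains a cube with $d_Q\ge\operatorname{inj}(M)-2r_0$ with probability $O(B/K)$. If $n\ge CK^p\log K$, all its cubes are occupied with probability tending to one. Outside these two exceptional events, Lemma 2.1 recovers $[m]$. This proves (a) and, with the lower bounds, (b).

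*Upper bound for $c=1$ without noise.* Let $\psi$ be a smooth closed $\mathbb R^k$-valued one-form whose periods identify $\Gamma$ with $\mathbb Z^k$. In (1), replace $h(Y_Q,Y_{Q^+})$ by the integral $h_Q$ of $\psi$ along a measurably chosen minimizing geodesic from $Y_Q$ to $Y_{Q^+}$. Call the result $\hat\Theta$.

Let $h_Q^*$ be the integral of $\psi$ along the image of the segment from $X_Q$ to $X_{Q^+}$. The $h_Q^*$ sum to $[m]$ along every row. Both $h_Q$ and $h^*_Q$ are $O(d_Q)$, and they agree when $d_Q<\operatorname{inj}(M)$. Hence $|h_Q-h_Q^*|\lesssim d_Q^2$.

The conditional mean of $\hat\Theta$ given the array is $\bar\Theta=K^{1-p}\sum_Qh_Q$. By (C.1), and because each term of $\hat\Theta$ is conditionally correlated with at most two others,
$$\mathbb E|\bar\Theta-[m]|\lesssim\frac BK,\qquad\mathbb E|\hat\Theta-\bar\Theta|^2\lesssim K^{2-2p}\vartheta^{-2}\sum_Q\mathbb E\,d_Q^2\lesssim\frac{B}{K^p\vartheta^2}.$$
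For $n=\lceil K^{(p+1)/2}\rceil$ we have $\vartheta^2\asymp K^{1-p}$, so both bounds are $O(B/K)$. If $C_1$ is large enough, rounding $\hat\Theta$ gives $[m]$ with probability at least $3/4$. This proves (c). ∎
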